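\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{ex}[theo]{Example}

\newcommand{\M}{\mathfrak{M}}
\newcommand{\N}{\mathfrak{N}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\Sem}{\mathbb{S}}
\newcommand{\TR}{\mathcal{TR}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\Up}{\mathsf{Up}}

\title{First-order lattice semantics and the scope of\\ semantic tableaux for modal logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order truth conditions can be turned into tableau rules mechanically. We determine which normal modal logics, with finitely many unary modalities, this method can reach when the semantics may be chosen freely. We assume that modus ponens is sound and that propositions are the closed sets of a first-order definable closure operator (for instance, all sets of labels), with conjunction and disjunction as meet and join. The labels, the designated propositions and the remaining first-order truth conditions are arbitrary. We prove that a logic has such a semantics over an elementary class of structures if and only if it is determined by an elementary class of ordinary Kripke frames. This strengthens Fine's canonicity theorem. It follows that the logic has a finite tableau system whose rules define such a semantics if and only if it is determined by a recursively axiomatizable class of Kripke frames. In particular, the provability logic $\mathbf{GL}$ has no system of this kind. We prove an analogue of the semantic theorem for Heyting algebras of propositions, and we show that both modal theorems fail for a single binary modality.
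\end{abstract}

\textbf{Keywords:} labelled tableaux, tableau synthesis, truth conditions, modal logic, elementary determination, canonicity.

\section*{Introduction and overview}

Jarmu\.{z}ek and Gor\'{e} \cite{JG} develop a metatheory of tableaux in which a label may code a world, a logical value, a content, or any other part of a semantic structure. They end by asking how far tableau rules can be generated automatically from a class of structures and its truth conditions. A sufficient condition is well known: if both are first-order, they can be unfolded into rules \cite{Negri,ST,DN}.

That condition concerns one particular semantics, and a logic has many. The Kripke frames of $\mathbf{GL}$ do not form an elementary class. Yet one might hope to find a first-order semantics for $\mathbf{GL}$ by using richer labels, which denote neighbourhoods, partial possibilities, additional logical values or impossible worlds. To know the scope of the method we have to know which \emph{logics} have a first-order semantics of some kind.

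We answer this question for normal modal logics with finitely many unary modalities and for \emph{lattice semantics}. In these, the propositions are the closed sets of a definable closure operator, and $\wedge$, $\vee$ are their meet and join. Some assumption of this kind is needed, since without it every logic qualifies trivially (Example \ref{ex:trivial}). We always require modus ponens to be sound. There are three main results.

\begin{enumerate}
\item Such a logic has a first-order lattice semantics iff it is determined by an elementary class of Kripke frames (Theorem \ref{thm:main}).
\item It has a finite tableau system whose rules define a lattice semantics, and which is sound and complete for that semantics, iff it is determined by a recursively axiomatizable class of Kripke frames. The usual rules for $\mathbf{K}$, together with finitely many rules that mention no formulae, then suffice (Theorem \ref{thm:tableau}).
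\item Both statements fail for a binary modality. A normal logic with one binary modality can have such a tableau system and still be Kripke incomplete (Theorem \ref{thm:binary}).
\end{enumerate}

The question whether a free choice of truth conditions lets one model every logic was raised by van Benthem \cite{vB}, who showed that certain incomplete logics resist. The closest general results descend from the theorem of Fine \cite{Fine} that the logic of an elementary class of Kripke frames is canonical. Goldblatt \cite{GoldDef} extends it to first-order definable operations on the stable sets of polarities, provided that they preserve all joins or all meets. Yamamoto \cite{Yam} extends it to classes of monotonic neighbourhood frames definable in coalgebraic predicate logic. These two theorems cover non-distributive and non-normal logics, respectively, which ours does not. Their conclusion is canonicity, which is strictly weaker than elementary determination \cite{Erdos}. Gehrke, Harding and Venema \cite{GHV} obtain the stronger conclusion for one particular lattice semantics, that of MacNeille completions.

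Our theorem is an equivalence, and it assumes nothing about the shape of the truth conditions for $\neg$ and $\Diamond$. They need not be monotone, and the lattice of propositions need not be Boolean or even distributive. From the works just mentioned we take the use of saturated extensions and of intersections of definable sets. One step adapts the argument that a unary operator has the same lower and upper canonical extension \cite{GJ}. The new ingredient is a \emph{certificate}: a structure, described in first-order terms, which contains a model of the given semantics together with some of its automorphisms, and which forces the logic to be valid at a point of a Kripke frame.

Section \ref{sec:lang} fixes the languages. Section \ref{sec:sem} introduces the semantics, and Section \ref{sec:rules} the tableau systems that correspond to them. Section \ref{sec:facts} proves the first two results. Section \ref{sec:appl} gives applications, the analogue for intermediate logics, and the binary counterexample.

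\section{Propositional languages and logics}\label{sec:lang}

A propositional language has countably many variables $p,q,r,\dots$ and finitely many connectives, among them $\wedge$ and $\vee$. A \emph{modal language} has the connectives $\wedge,\vee,\neg$ and unary $\Diamond_1,\dots,\Diamond_l$. The symbols $\to,\leftrightarrow,\top,\Box_i$ are the usual abbreviations, and $A\oplus B$ stands for $\neg(A\leftrightarrow B)$. We put
\[
\Diamond^{\le 0}A=A,\qquad \Diamond^{\le n+1}A=A\vee\bigvee_i\Diamond_i\Diamond^{\le n}A .
\]

Unless we say otherwise, a \emph{modal logic} is a consistent normal logic $L$ in a modal language. Its \emph{local consequence} $X\vdash_L A$ holds iff $\bigwedge Y\to A\in L$ for some finite $Y\subseteq X$. Its canonical frame is denoted by $\F_L$. We use the standard facts on ultrafilter frames and bounded morphisms from \cite{BdRV}.

A class of structures is \emph{elementary} if it is the class of models of a first-order theory. A logic is \emph{elementarily determined} if it is the set of formulae valid in some elementary class of Kripke frames.

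\begin{defi}[Presentation of a logic]
A consequence relation \emph{presents} $L$ iff its theorems are exactly the members of $L$, and $q$ is a consequence of $\{p,p\to q\}$.
\end{defi}

Both the local and the global consequence of $L$ present $L$.

\section{First-order semantics for propositional languages}\label{sec:sem}

Let $\sigma$ be a first-order signature and let $k\ge1$. The \emph{labels} of a $\sigma$-structure $\M$ with domain $M$ are the members of $M^k$. Several domains, as in \cite{JG}, can be represented by unary predicates. The letters $P,P_1,P_2,\dots,Q$ denote $k$-ary predicate symbols outside $\sigma$. A formula $\varphi(P_1,\dots,P_n,x)$, where $x$ is a $k$-tuple of variables, defines an $n$-ary operation on sets of labels.

\begin{defi}[First-order lattice semantics]\label{def:sem}
A \emph{first-order lattice semantics} $\Sem$ consists of a $\sigma$-theory $\Theta$, a formula $\gamma(P,x)$, a formula $\tau_c(P_1,\dots,P_n,x)$ for each $n$-ary connective $c$, and a sentence $\delta(P)$, such that in every model $\M$ of $\Theta$:
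\begin{itemize}
\item[(a)] $\gamma$ defines a closure operator; its closed sets are called \emph{propositions}, and $D(\M)$ is the set of all of them;
\item[(b)] each $\tau_c$ maps propositions to propositions; this operation is also written $c$;
\item[(c)] $Z\wedge Z'=Z\cap Z'$ and $Z\vee Z'=\gamma(Z\cup Z')$ for all $Z,Z'\in D(\M)$.
\end{itemize}
A proposition is \emph{designated} iff it satisfies $\delta$. A \emph{valuation} is any map from the variables to $D(\M)$, extended to formulae by (b). We write $X\models_{\Sem}A$ iff every valuation, in any model of $\Theta$, that designates all members of $X$ also designates $A$. The semantics is \emph{effective} iff $\sigma$ is finite and $\Theta$ is recursively enumerable.
\end{defi}

\begin{ex}[Familiar semantics]\label{ex:familiar}
For an elementary class of Kripke frames, let $\gamma$ be the identity and let $\delta(P)$ be $P(e)$, where $e$ is a new constant. We may now add a domain of basic neighbourhoods and let $\Box A$ say that $A$ holds throughout one of them. We may also add non-normal worlds, at which $\neg$ and $\Diamond$ obey arbitrary first-order clauses.

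Suppose that formulae take values in a finite lattice, with $\wedge$ and $\vee$ as its operations. The three-valued bimodal logic of \cite{JG} is of this kind. Use labels $\langle w,m\rangle$, and let the proposition of $A$ contain $\langle w,m\rangle$ iff the value of $A$ at $w$ is at least $m$. Any set of designated values can be described by $\delta$.

Other definable closure operators give the up-sets of a preorder, the regular open sets of possibility semantics \cite{Hol}, the stable sets of a polarity, and the MacNeille completion of an algebra.
\end{ex}

Condition (c) is often automatic. Suppose that (a) and (b) hold, that consequence is preservation of truth at every label, and that it coincides with $\vdash_L$. The laws of conjunction then make $\wedge$ intersection. The laws $p\vdash_L p\vee q$, $q\vdash_L p\vee q$ and $(p\wedge r)\vee(q\wedge r)\vdash_L r$ make $\vee$ the join in $D(\M)$. In general, however, (c) cannot be omitted.

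\begin{ex}[A trivial semantics]\label{ex:trivial}
Let $\Theta$ be the equational theory of the modal algebras for $L$, and let all subsets be propositions. Decode a singleton $\{a\}$ as $a$, and every other set as $0$. Let each connective decode its arguments, compute in the algebra, and return a singleton. Designate the sets that decode as $1$. Whatever $L$ is, this satisfies (a) and (b) and presents $L$.
\end{ex}

\section{Rules and semantic tableau systems}\label{sec:rules}

Fix $k\geq1$, a finite relational signature with a distinguished $k$-ary symbol $d$, and finitely many \emph{auxiliary signs}. A \emph{tableau label} $t$ is a $k$-tuple of indices. The \emph{expressions} are the relational atoms $r(i_1,\dots,i_m)$, the identities $i\equiv j$, the labelled formulae $\langle A,t\rangle$ and $\langle{\sim}A,t\rangle$, and the expressions $s(A;i_1,\dots,i_m)$ for an auxiliary sign $s$. The last kind allows a formula to be decomposed in several steps.

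\begin{defi}[Rule and tableau system]
A \emph{rule} is a scheme
\[
\frac{E}{E_1\mid\dots\mid E_m}\qquad(m\ge0),
\]
where $E,E_1,\dots,E_m$ are finite sets of expressions. Its index variables are divided into \emph{old} ones, which include those of $E$, and \emph{new} ones. A \emph{tableau system} $\TR$ is a finite set of rules, each of one of the following kinds:
\begin{itemize}
\item \emph{structural rules}, which mention no formulae;
\item \emph{valuation rules}, which mention a single schematic letter ranging over variables, and no auxiliary signs;
\item \emph{$c$-rules}, for a connective $c$, which mention only schematic letters $A_1,\dots,A_n$ and the formula $c(A_1,\dots,A_n)$, with auxiliary signs attached to the latter.
\end{itemize}
\end{defi}

Rules are applied as usual. Old variables are replaced by indices on the branch, and new ones by fresh indices. Reflexivity and replacement for $\equiv$ are always available. A branch is closed if it contains both $\langle A,t\rangle$ and $\langle{\sim}A,t\rangle$, or if a rule with $m=0$ applies to it. We write $X\vartriangleright_{\TR}A$ iff for some finite $Y\subseteq X$ there is a closed tableau starting from
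\[
\{\langle B,t\rangle : B\in Y\}\cup\{\langle{\sim}A,t\rangle,\ d(t)\},
\]
where $t$ consists of distinct indices.

A rule can be read as the first-order sentence $\forall\bar x(\bigwedge E\to\bigvee_j\exists\bar y\bigwedge E_j)$, with $\bar x$ old and $\bar y$ new. Here formulae and auxiliary signs become predicates, $\sim$ becomes negation, and $\equiv$ becomes equality. A \emph{$\TR$-structure} is a countable model of the structural rules. A set of its labels is \emph{admissible} iff it satisfies the valuation rules.

\begin{defi}[Semantic tableau system]\label{def:system}
$\TR$ is \emph{semantic} iff the following hold.
\begin{itemize}
\item[(T1)] \emph{The rules define the connectives.} In every $\TR$-structure, given admissible truth sets for $A_1,\dots,A_n$, exactly one truth set for $c(A_1,\dots,A_n)$ satisfies the $c$-rules under some interpretation of the auxiliary signs, and this set is admissible.
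\item[(T2)] \emph{The rules are sound and complete for these definitions.} $X\vartriangleright_{\TR}A$ iff in every $\TR$-structure, under every admissible valuation, $A$ is true at each label in $d$ at which all members of $X$ are true.
\end{itemize}
A semantic system is \emph{lattice-based} iff some first-order formula defines, in every $\TR$-structure, a closure operator whose closed sets are the admissible sets, and condition (c) of Definition \ref{def:sem} holds.
\end{defi}

A semantic system is lattice-based whenever $\wedge$ and $\vee$ have their usual rules and the valuation rules are absent or express heredity along a preorder.

\begin{ex}[Rules for $\mathbf{K}$ and $\mathbf{GL}$]\label{ex:rules}
The \emph{usual rules for $\mathbf K$} are the signed classical rules for $\wedge,\vee,\neg$ at each index, together with the following pair for each modality, where $j$ is new in the first rule:
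\[
\frac{\langle\Diamond A,i\rangle}{r(i,j),\ \langle A,j\rangle}\qquad\qquad
\frac{\langle{\sim}\Diamond A,i\rangle,\ r(i,j)}{\langle{\sim}A,j\rangle}.
\]
They satisfy (T1). Negri's rules for $\mathbf{GL}$ \cite{Negri} say, over strict partial orders, that $\Box A$ holds at a point iff $A$ holds at every successor at which $\Box A$ holds. They do not satisfy (T1). On $\langle\mathbb N,<\rangle$, with $A$ false everywhere, no truth set for $\Box A$ meets this condition.
\end{ex}

The next lemma is an instance of Beth's definability theorem.

\begin{lem}[From rules to truth conditions]\label{lem:beth}
If $\TR$ is a lattice-based semantic system, then $\vartriangleright_{\TR}$ equals $\models_{\Sem}$ for some effective first-order lattice semantics $\Sem$.
\end{lem}

\begin{proof}
Let $\Theta$ be the structural rules. Let $\pi(\bar P)$ say that $P_1,\dots,P_n$ are admissible, and let $\rho(\bar P,Q,\bar S)$ be the conjunction of the $c$-rules, with $\bar S$ for the auxiliary signs. By uniqueness in (T1) and the L\"owenheim--Skolem theorem,
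\[
\Theta,\ \pi(\bar P),\ \rho(\bar P,Q,\bar S),\ Q(x)\ \models\ \rho(\bar P,Q',\bar S')\to Q'(x).
\]
A Craig interpolant $\tau_c(\bar P,x)$ defines the truth set given by (T1). Conditions (a)--(c) of Definition \ref{def:sem} now hold in the countable models of $\Theta$. They are first-order statements with free predicate symbols, so they hold in all its models. Add a tuple $e$ of constants and the axiom $d(e)$, and let $\delta(P)$ be $P(e)$. By (T2) and the L\"owenheim--Skolem theorem, the two consequence relations coincide.
\end{proof}

The passage in the other direction is known \cite{Smullyan,ST,DN}. We include the version that we need.

\begin{lem}[From truth conditions to rules]\label{lem:unfold}
Let $\xi$ be a sentence and let $\tau_c$ be first-order truth conditions, with $k=1$, in a finite relational signature. Consider preservation of truth at all points of all models of $\xi$, under arbitrary valuations. This relation is $\vartriangleright_{\TR}$ for a semantic system $\TR$ without valuation rules. Connectives that have their usual Kripke clauses can be given the usual rules for $\mathbf K$.
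\end{lem}

\begin{proof}
Take $d$ to be a new symbol. Put $\xi$ and all $\tau_c$, $\neg\tau_c$ in negation normal form. Introduce an expression $[\psi]$ for each subformula $\psi$, using a new relation symbol in the case of $\xi$ and an auxiliary sign otherwise. One rule asserts $[\xi]$. Two rules lead from $\langle c(\bar A),i\rangle$ to $[\tau_c]$ and from $\langle{\sim}c(\bar A),i\rangle$ to $[\neg\tau_c]$. A compound $[\psi]$ is decomposed by the first-order tableau rule for its main symbol. For literals, $[r(\bar\imath)]$ yields $r(\bar\imath)$, while $[\neg r(\bar\imath)]$ and $r(\bar\imath)$ together close the branch, and likewise for identities. Finally, $[P_j(i)]$ yields $\langle A_j,i\rangle$, and $[\neg P_j(i)]$ yields $\langle{\sim}A_j,i\rangle$.

Interpreting $[\psi]$ as $\psi$ satisfies these rules. Conversely, if the rules are satisfied, then $[\psi]$ implies $\psi$, by induction. So the reducts of the $\TR$-structures are exactly the countable models of $\xi$, the $c$-rules define $\tau_c$, and the system is sound.

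If a finite initial set has no closed tableau, a fair construction gives an open branch saturated under all rules. Its indices modulo $\equiv$, with its relational atoms, form a $\TR$-structure. Make $p$ true at $i$ iff $\langle p,i\rangle$ is on the branch. The same induction on $\psi$, inside an induction on $A$, shows that $A$ is true at $i$ if $\langle A,i\rangle$ is on the branch, and false if $\langle{\sim}A,i\rangle$ is. This gives completeness for finite sets of premisses, and compactness gives the rest. The usual rules for $\mathbf K$ perform the same unfolding in one step, so the argument covers them too.
\end{proof}

\section{Metatheory facts}\label{sec:facts}

Fix a first-order lattice semantics $\Sem$. We use three facts of model theory \cite{Lyndon,CK,Hodges}.
\begin{itemize}
\item If, in all models of a theory, a formula is monotone in some predicates and antitone in others, then modulo the theory it is equivalent to a formula in which the former occur only positively and the latter only negatively (Lyndon).
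\item Every structure has an $\omega$-saturated elementary extension in which finite tuples of the same type are conjugate under an automorphism.
\item Elementarily equivalent structures have isomorphic ultrapowers (Keisler--Shelah).
\end{itemize}

\subsection{From models to splitting systems}

Let $\M\models\Theta$. Expand $\M$ by a predicate for every set $S\subseteq M^k$, and take an elementary extension as in the second fact. Let $\N$ be its $\sigma$-reduct, let $G$ be the automorphism group of the expanded extension, and let $S^*\subseteq N^k$ interpret the predicate for $S$. The map $S\mapsto S^*$ commutes with all first-order definable operations and preserves all first-order properties. Every definable set of labels of the expansion of $\M$ has a name, so the orbit of a label $x\in N^k$ is
\begin{equation}\label{eq:orbit}
Gx=\bigcap\{S^* : x\in S^*\}.
\end{equation}

\begin{lem}[On continuity]\label{lem:cont}
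Let $\varphi(P_1,\dots,P_m,Q,\bar y)$ be monotone in each $P_j$ and antitone in $Q$, in all models of $\Theta$. Let $\mathcal A_1,\dots,\mathcal A_m,\mathcal B$ be non-empty families of subsets of $M^k$, with each $\mathcal A_j$ directed downwards and $\mathcal B$ directed upwards. Then, for $\bar y$ in $\N$,
\[
\N\models\varphi\Big(\bigcap_{a\in\mathcal A_1}a^*,\dots,\bigcap_{a\in\mathcal A_m}a^*,\bigcup_{b\in\mathcal B}b^*,\bar y\Big)
\]
iff $\N\models\varphi(a_1^*,\dots,a_m^*,b^*,\bar y)$ for all $a_j\in\mathcal A_j$ and $b\in\mathcal B$. In particular, a monotone condition holds of $\bigcup_{b\in\mathcal B}b^*$ iff it holds of $b^*$ for some $b\in\mathcal B$.
\end{lem}

\begin{proof}
From left to right this is monotonicity. For the converse, Lyndon's theorem lets us assume that $\varphi$ is in negation normal form, with each $P_j$ positive and $Q$ negative. We use induction on such formulae. Literals, conjunctions and universal quantifiers are immediate.

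If each disjunct of a disjunction fails for some choice of $\bar a,b$, then by directedness both fail for a single choice. So if the disjunction holds for all choices, one disjunct does.

Suppose that $\exists z\,\psi(\bar a^*,b^*,\bar y,z)$ holds for all choices. By directedness the formulae $\psi(\bar a^*,b^*,\bar y,z)$ are finitely satisfiable. By saturation one $z$ satisfies all of them, and the inductive hypothesis applies to it.

The last claim follows by applying the first to the negation of the condition.
\end{proof}

Applied to $\gamma$, the lemma shows that $\bigcup_{b\in\mathcal B}b^*$ is a proposition whenever $\mathcal B$ consists of propositions.

Saturation is not a first-order property. We therefore isolate those of its consequences that are first-order and that suffice for our purpose.

\begin{defi}[Splitting system]\label{def:split}
A \emph{splitting system} consists of a model $\N$ of $\Theta$, a set $G$ of automorphisms of $\N$, a non-empty poset $\langle K,\le\rangle$, and sets $C_u,O_u\subseteq N^k$ for $u\in K$, such that:
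\begin{itemize}
\item[(S1)] $C_u$ and $O_u$ are propositions, and each $g\in G$ maps each of them onto itself;
\item[(S2)] $C_v\not\subseteq O_u$ iff $v\le u$;
\item[(S3)] if $x\notin O_u$, then $C_u\subseteq\gamma(Gx)$, where $Gx=\{gx:g\in G\}$.
\end{itemize}
By $\Inv$ we denote the set of propositions that every $g\in G$ maps onto themselves.
\end{defi}

A \emph{prime filter} of a lattice is a non-empty filter whose complement is a non-empty ideal.

\begin{lem}[On the existence of splitting systems]\label{lem:splitex}
Let $K$ be a non-empty set of prime filters of $D(\M)$, ordered by inclusion. With $\N$ and $G$ constructed from $\M$ as above, the sets
\[
C_u=\bigcap\{a^*:a\in u\},\qquad O_u=\bigcup\{b^*:b\in D(\M)\setminus u\}
\]
form a splitting system.
\end{lem}

\begin{proof}
(S1) follows from the remark after Lemma \ref{lem:cont}, since each $S^*$ is invariant.

For (S2), if $a\in v\setminus u$, then $C_v\subseteq a^*\subseteq O_u$. If $v\subseteq u$, then $a\not\subseteq b$ for all $a\in v$ and $b\notin u$. Lemma \ref{lem:cont}, applied to $\exists x(P(x)\wedge\neg Q(x))$, gives $C_v\not\subseteq O_u$.

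For (S3), equation (\ref{eq:orbit}) and Lemma \ref{lem:cont} give $\gamma(Gx)=\bigcap\{\gamma(S)^*:x\in S^*\}$. If $x\in S^*$, then $x\in\gamma(S)^*$. So if $x\notin O_u$, every such $\gamma(S)$ belongs to $u$, and the intersection includes $C_u$.
\end{proof}

Let $\Up(K)$ be the lattice of up-sets of $K$.

\begin{lem}[On invariant propositions]\label{lem:inv}
In any splitting system, $\Inv$ is closed under the connectives and under arbitrary intersections. For $Z\in\Inv$,
\[
C_u\subseteq Z\quad\text{iff}\quad Z\not\subseteq O_u.
\]
The map $\theta(Z)=\{u:C_u\subseteq Z\}$ is a lattice homomorphism from $\Inv$ onto $\Up(K)$. It preserves arbitrary intersections, and $\theta(C_u)=\{v:u\le v\}$, $\theta(O_u)=\{v:v\not\le u\}$.
\end{lem}

\begin{proof}
Automorphisms commute with intersections and with first-order definable operations, which gives the first claim. If $x\in Z\setminus O_u$, then $C_u\subseteq\gamma(Gx)\subseteq Z$ by (S3). On the other hand, $C_u\subseteq Z\subseteq O_u$ is excluded by (S2).

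Clearly $\theta$ preserves intersections. It preserves joins because $O_u$ is a proposition: $Z\vee Z'\subseteq O_u$ iff both $Z$ and $Z'$ are included in $O_u$. The values at $C_u$ and $O_u$ are given by (S2). If $u\in\theta(Z)$, then $\theta(C_u)\subseteq\theta(Z)$, so $\theta(Z)$ is an up-set. Every up-set $S$ equals $\theta(\bigcap_{u\notin S}O_u)$.
\end{proof}

\subsection{From splitting systems to Kripke frames}

Assume now that $\models_{\Sem}$ presents a modal logic $L$. For a proposition $Z$, let $\nu_n(Z)$ be the first-order statement that $\neg\Diamond^{\le n}Z$ is not designated. Informally, $Z$ may be true within $n$ steps. Put $Z\approx Z'$ iff $\nu_n(Z\oplus Z')$ fails for every $n$.

\begin{lem}[On the modal quotient]\label{lem:quot}
For every model $\M$ of $\Theta$, the relation $\approx$ is a congruence on $D(\M)$, and the quotient $B(\M)$ is a modal algebra validating $L$. Let $h$ be the quotient map. The designated propositions form the preimage of a filter $\Phi$ of $B(\M)$, each $J_n=\{b:\neg\Diamond^{\le n}b\in\Phi\}$ is an ideal, and
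\[
\nu_n(Z)\ \text{ iff }\ h(Z)\notin J_n,\qquad\quad h(Z)\ne0\ \text{ iff }\ \nu_n(Z)\text{ for some }n.
\]
\end{lem}

\begin{proof}
By modus ponens, if $A_1\wedge\dots\wedge A_m\to A\in L$, then every valuation that designates $A_1,\dots,A_m$ designates $A$. We use this throughout.

Write $e_n(p,q)$ for $\neg\Diamond^{\le n}(p\oplus q)$. In $\mathbf K$ it is provable that $e_n$ is reflexive, symmetric, transitive and compatible with $\wedge,\vee,\neg$, and that $e_{n+1}(p,q)\to e_n(\Diamond_ip,\Diamond_iq)$. So $\approx$ is a congruence. If $A\leftrightarrow A'\in L$, then $e_n(A,A')\in L$ for all $n$, and the quotient satisfies the equation $A=A'$. Hence it is a (possibly trivial) modal algebra for $L$.

Since $e_0(p,q)\wedge p\to q\in L$, the designated propositions form a union of congruence classes. Their image $\Phi$ contains $1$ and is closed under modus ponens, so it is a filter. The claim about $J_n$ and the first equivalence follow. Finally, $h(Z)=0$ iff $Z\approx Z\wedge\neg Z$, and this holds iff $h(Z)\in J_n$ for all $n$.
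\end{proof}

By condition (c), the map $h$ preserves order. Hence, in every model of $\Theta$, the conditions $\nu_n(Z)$ and $\nu_n(Z\wedge\Diamond_iZ')$ are monotone in their arguments, while $\nu_n(Z\wedge\neg\Diamond_iZ')$ is monotone in $Z$ and antitone in $Z'$. This holds even if $\Diamond_i$ is not monotone on $D(\M)$. After composition with $\gamma$ the same is true for arbitrary sets of labels, so Lemma \ref{lem:cont} applies to all three conditions.

\begin{defi}[Certificate]\label{def:cert}
Let $w$ be a point of a Kripke frame $\F$. A \emph{certificate} for $\langle\F,w\rangle$ consists of a splitting system in which $\le$ is equality, binary relations $R_1,\dots,R_l$ on $K$, sets $U_0,U_1,\dots\subseteq K$, and a bounded morphism $f\colon\langle K,R_1,\dots,R_l\rangle\to\F$ with $w\in f[U_0]$, such that for all $n$ and $i$:
\begin{itemize}
\item[(C1)] if $u\in U_n$, then $\nu_n(C_u)$;
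\item[(C2)] $\nu_n(\bigcap_{u\in U_n}O_u)$ fails;
\item[(C3)] if $u\in U_n$ and $uR_iv$, then $v\in U_{n+1}$ and $\nu_n(C_u\wedge\Diamond_iC_v)$;
\item[(C4)] if $u\in U_n$, then $\nu_n\big(C_u\wedge\neg\Diamond_i\bigcap\{O_v:uR_iv\}\big)$.
\end{itemize}
\end{defi}

\begin{lem}[On the soundness of certificates]\label{lem:sound}
If $\langle\F,w\rangle$ has a certificate, then every member of $L$ is true at $w$ under every valuation on $\F$.
\end{lem}

\begin{proof}
Let $h\colon D(\N)\to B(\N)$ be the quotient map, and let $Z\in\Inv$. If $\theta(Z)$ meets $U_n$, then $\nu_n(Z)$ holds by (C1). If it does not, then $Z\subseteq\bigcap_{u\in U_n}O_u$ by Lemma \ref{lem:inv}, and $\nu_n(Z)$ fails by (C2).

Put $U=\bigcup_nU_n$ and $\eta(Z)=\theta(Z)\cap U$. Then $\eta$ is a lattice homomorphism from $\Inv$ onto $\Pow(U)$. By Lemma \ref{lem:quot}, $\eta(Z)\ne\emptyset$ iff $h(Z)\ne0$. For $u\in U$ we have $\eta(C_u)=\{u\}$, and hence
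\begin{equation}\label{eq:member}
u\in\eta(Z)\quad\text{iff}\quad h(C_u)\wedge h(Z)\ne0.
\end{equation}
So $\eta(Z)$ depends only on $h(Z)$. We obtain a lattice homomorphism from the subalgebra $h[\Inv]$ of $B(\N)$ onto $\Pow(U)$, which sends only $0$ to $\emptyset$. A surjective lattice homomorphism between Boolean algebras is a Boolean homomorphism, so this one is an isomorphism.

Transport $\Diamond_i$ along it to an operation $\Diamond'_i$ on $\Pow(U)$. This makes $\Pow(U)$ a modal algebra for $L$, and in particular $\Diamond_i'$ is monotone. By (C3), the set $U$ is closed under each $R_i$. Let $u\in U$. By (\ref{eq:member}), conditions (C3) and (C4) give
\[
u\in\Diamond'_i\{v\}\ \text{ whenever }uR_iv,\qquad\quad u\notin\Diamond'_i(U\setminus R_i[u]).
\]
A subset of $U$ either contains an $R_i$-successor of $u$ or is included in $U\setminus R_i[u]$. By monotonicity, $u\in\Diamond'_iS$ iff $S$ contains an $R_i$-successor of $u$.

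Thus $\Pow(U)$ is the complex algebra of the generated subframe on $U$, and this frame validates $L$. The restriction of $f$ to it is a bounded morphism whose image contains $w$.
\end{proof}

\begin{lem}[On the existence of certificates]\label{lem:exist}
For every point $w$ of $\F_L$, the pair $\langle\F_L,w\rangle$ has a certificate.
\end{lem}

\begin{proof}
If $A_1,\dots,A_m\in w$, then $\neg(A_1\wedge\dots\wedge A_m)\notin L$. So some valuation fails to designate this formula, and it then designates none of the $\neg A_j$. Treat the variables as predicates that denote propositions. By first-order compactness, there are a model $\M$ of $\Theta$ and a valuation $\vartheta$ that designates no $\neg A$ with $A\in w$.

Let $h,\Phi,J_n$ be as in Lemma \ref{lem:quot}, and let $\langle K,R_1,\dots,R_l\rangle$ be the ultrafilter frame of $B(\M)$. Put
\[
U_n=\{u\in K:u\cap J_n=\emptyset\},\qquad f(u)=\{A:h(\vartheta(A))\in u\}.
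\]
The map $f$ is dual to a homomorphism from the Lindenbaum algebra of $L$, so it is a bounded morphism into $\F_L$. By the choice of $\vartheta$, the set $\Phi\cup\{h(\vartheta(A)):A\in w\}$ extends to an ultrafilter $u_0$. Then $u_0\in U_0$ and $f(u_0)=w$.

The sets $h^{-1}[u]$, for $u\in K$, are pairwise incomparable prime filters of $D(\M)$. Lemma \ref{lem:splitex} therefore gives a splitting system on $K$ in which $\le$ is equality. For an ideal $J$ of $B(\M)$, put $O^J=\bigcup\{b^*:h(b)\in J\}$. We claim that
\begin{equation}\label{eq:ideal}
\bigcap\{O_v:v\cap J=\emptyset\}\subseteq O^J.
\end{equation}
If $x\notin O^J$, then $\{h(a):x\in a^*\}$ is non-empty, closed under meets and disjoint from $J$. It extends to an ultrafilter $v$ disjoint from $J$, and then $x\notin O_v$. This proves (\ref{eq:ideal}). It remains to check the four conditions.

(C1) If $u\in U_n$, then $\nu_n(a)$ holds whenever $h(a)\in u$. Lemma \ref{lem:cont} gives $\nu_n(C_u)$.

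(C2) If $h(b)\in J_n$, then $\nu_n(b)$ fails. By Lemma \ref{lem:cont}, $\nu_n(O^{J_n})$ fails. Now use (\ref{eq:ideal}) and monotonicity.

(C3) Let $u\in U_n$ and $uR_iv$. If $h(a)\in u$ and $h(b)\in v$, then $h(a\wedge\Diamond_ib)\in u$, so $\nu_n(a\wedge\Diamond_ib)$ holds. Lemma \ref{lem:cont} gives $\nu_n(C_u\wedge\Diamond_iC_v)$. Since $\Diamond^{\le n}(p\wedge\Diamond_iq)\to\Diamond^{\le n+1}q\in L$, we also have $\nu_{n+1}(b)$. Hence $v\in U_{n+1}$.

(C4) Let $u\in U_n$. The set $J=\{z\in B(\M):\Diamond_iz\notin u\}$ is an ideal, and $uR_iv$ iff $v\cap J=\emptyset$. If $h(a)\in u$ and $h(b)\in J$, then $h(a\wedge\neg\Diamond_ib)\in u$, so $\nu_n(a\wedge\neg\Diamond_ib)$ holds. Lemma \ref{lem:cont} gives $\nu_n(C_u\wedge\neg\Diamond_iO^J)$. This condition is antitone in its second argument, so (\ref{eq:ideal}) yields (C4).
\end{proof}

\subsection{The metatheorems}

The last lemma is standard. A related use of ultrapowers of the canonical frame appears in \cite{GoldFine}.

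\begin{lem}[On reducts]\label{lem:reduct}
Let $T$ be a many-sorted first-order theory, and let $\Gamma$ be the set of its consequences in a one-sorted sublanguage. Every model of $\Gamma$ has an ultrapower that is a reduct of a model of $T$.
\end{lem}

\begin{proof}
Let $\F\models\Gamma$. By compactness, $T$ has a model whose reduct $\F'$ is elementarily equivalent to $\F$. Some ultrapower of $\F$ is isomorphic to an ultrapower of $\F'$. The latter is the reduct of the corresponding ultrapower of that model.
\end{proof}

\begin{theo}[Semantic Metatheorem]\label{thm:main}
Let $L$ be a consistent normal logic with finitely many unary modalities. Then $L$ is presented by a first-order lattice semantics iff $L$ is determined by an elementary class of Kripke frames. The class can be chosen to contain $\F_L$ and, if the semantics is effective, to have a recursively enumerable set of axioms as well.
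\end{theo}

\begin{proof}
The implication from right to left is given by Example \ref{ex:familiar}. For the converse, let $\models_{\Sem}$ present $L$.

Pointed frames together with their certificates are the models of a many-sorted first-order theory $T$. Its sorts are $N$, $G$, $K$ and the domain of $\F$. The action of $G$ is a function $G\times N\to N$, and the families $C_u,O_u$ are relations between $K$ and $N^k$. The axioms consist of $\Theta$, the statements that each $g$ is a bijection preserving each symbol of $\sigma$, the conditions on $f$, and (S1)--(S3), (C1)--(C4). For fixed $n$, each of these last conditions results from substituting definable sets into $\gamma$, the $\tau_c$ and $\delta$, so it is first-order. If $\Sem$ is effective, then $T$ is recursively enumerable.

Let $\Gamma$ be the set of consequences of $T$ in the language of $\langle\F,w\rangle$, and put
\[
\Sigma=\{\forall x\,\alpha(x):\alpha(w)\in\Gamma\}.
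\]
This set is recursively enumerable if $T$ is. By Lemma \ref{lem:exist}, $\F_L\models\Sigma$. So every formula outside $L$ fails in some model of $\Sigma$.

Conversely, let $\F\models\Sigma$ and let $w$ be any point of $\F$. Then $\langle\F,w\rangle\models\Gamma$. By Lemma \ref{lem:reduct}, some ultrapower of $\langle\F,w\rangle$ has a certificate. By Lemma \ref{lem:sound}, $L$ is valid at the distinguished point of that ultrapower. By \L{}o\'s's theorem, $L$ is valid at $w$. Hence the models of $\Sigma$ determine $L$.
\end{proof}

We also need the theorem of Kleene, Craig and Vaught \cite{Kleene,CV}. Let $\Sigma$ be a recursively enumerable theory in a finite relational signature, with no finite models. Then there is a single sentence, in a larger finite relational signature, whose consequences in the original signature are exactly those of $\Sigma$.

\begin{theo}[Tableau Metatheorem]\label{thm:tableau}
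Let $L$ be a consistent normal logic with finitely many unary modalities. The following statements are equivalent:
\begin{itemize}
\item[(a)] $L$ is presented by $\vartriangleright_{\TR}$ for some lattice-based semantic tableau system $\TR$;
\item[(b)] $L$ is presented by an effective first-order lattice semantics;
\item[(c)] $L$ is determined by a recursively axiomatizable class of Kripke frames;
\item[(d)] $\vdash_L$ equals $\vartriangleright_{\TR}$ for a semantic system $\TR$ consisting of the usual rules for $\mathbf K$ and finitely many structural rules.
\end{itemize}
If $L$ is finitely axiomatizable, these statements hold iff $L$ is elementarily determined.
\end{theo}

\begin{proof}
(a) $\Rightarrow$ (b) is Lemma \ref{lem:beth}, (b) $\Rightarrow$ (c) is Theorem \ref{thm:main}, and (d) $\Rightarrow$ (a) is immediate.

(c) $\Rightarrow$ (d). Apply Theorem \ref{thm:main} to the given Kripke semantics. We obtain a recursively enumerable theory that is true in $\F_L$ and whose models validate $L$. Since $\F_L$ is infinite, we may add the axioms of infinity. Let $\xi$ be the sentence given by the theorem of Kleene, Craig and Vaught. The frame of each model of $\xi$ validates $L$. By Lemma \ref{lem:reduct}, some ultrapower of $\F_L$ expands to a model of $\xi$. If $X\nvdash_LA$, then the canonical model has a point at which $X$ is true and $A$ is false, and so does its ultrapower. Hence $\vdash_L$ is preservation of truth in the models of $\xi$, and Lemma \ref{lem:unfold} gives the system.

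Finally, let $L$ be axiomatized over $\mathbf K$ by $A$ and determined by the models of a theory $\Sigma$. Then $\Sigma$ entails the universal closure of the standard translation of $A$. By compactness, so does a finite part of $\Sigma$. The models of this part validate $L$ and include the models of $\Sigma$, so (c) holds.
\end{proof}

\section{Applications and limits of the metatheorems}\label{sec:appl}

\subsection{Logics without semantic tableaux}

\begin{coro}
None of the following logics is presented by a first-order lattice semantics or by a lattice-based semantic tableau system:
\begin{enumerate}
\item $\mathbf{GL}$, $\mathbf{Grz}$, and $\mathbf K$ extended by the McKinsey axiom $\Box\Diamond p\to\Diamond\Box p$;
\item the canonical logics with unary modalities that are shown in \cite{Erdos} not to be elementarily determined;
\item any finitely axiomatizable normal logic with one unary modality whose validity in a given finite frame is not decidable in uniform $\mathrm{AC}^0$.
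\end{enumerate}
\end{coro}

\begin{proof}
By Theorem \ref{thm:main} and Lemma \ref{lem:beth}, it suffices that none is elementarily determined. The logics in the first item are not canonical \cite{CZ,GoldMcK}, so Fine's theorem applies. For the third item we use Takahashi's theorem \cite{Tak} that this decision problem is in uniform $\mathrm{AC}^0$ for every finitely axiomatizable, elementarily determined logic.
\end{proof}

The failure of (T1) in Example \ref{ex:rules} therefore cannot be repaired within lattice-based systems, whatever the labels denote. Adding connectives does not help either, since a first-order lattice semantics restricts to one for the modal fragment. The second item is beyond the reach of any theorem whose conclusion is only canonicity.

\subsection{Intermediate logics}

Splitting systems also apply to intuitionistic semantics, including those in which a disjunction can be true at a label where neither disjunct is.

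\begin{theo}\label{thm:int}
Let $\Sem$ be a first-order lattice semantics for $\wedge,\vee,\to,\bot$ in which every $D(\M)$, with these operations, is a Heyting algebra whose top is the only designated element. Then the logic of $\Sem$ is determined by an elementary class of intuitionistic Kripke frames. The class can be taken recursively axiomatizable if $\Sem$ is effective.
\end{theo}

\begin{proof}
Let $T$ be the first-order theory of the splitting systems that also satisfy
\begin{itemize}
\item[(S4)] every label $x$ belongs to $\gamma(\bigcup\{C_u:x\notin O_u\})$.
\end{itemize}
Let $x\in Z\in\Inv$. By Lemma \ref{lem:inv}, every $u$ with $x\notin O_u$ belongs to $\theta(Z)$. So (S4) gives $Z=\gamma(\bigcup_{u\in\theta(Z)}C_u)$, and $\theta$ is injective. Thus $\Up(K)$ is isomorphic to $\Inv$ as a lattice, and therefore as a Heyting algebra. Since $\Inv$ is a subalgebra of $D(\N)$, the frame $\langle K,\le\rangle$ validates the logic. By Lemma \ref{lem:reduct} and \L{}o\'s's theorem, so does every poset that satisfies the consequences of $T$ about $\langle K,\le\rangle$. These consequences are recursively enumerable if $\Sem$ is effective.

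A non-theorem fails in some $D(\M)$, and hence on the poset $K$ of all prime filters of $D(\M)$. It remains to prove (S4) for the system given by Lemma \ref{lem:splitex}. Fix $x$, and let $F=\{a\in D(\M):x\in a^*\}$. This is a filter, and $x\notin O_u$ iff $F\subseteq u$. Call a finite $E\subseteq D(\M)$ a \emph{cover} if $\bigvee E\in F$. By distributivity, the sets $\bigcup E$, for covers $E$, are directed downwards.

Suppose that a label $y$ lies in no $C_u$ with $F\subseteq u$. For each such $u$ choose $a_u\in u$ with $y\notin a_u^*$. The ideal generated by the $a_u$ meets $F$, since otherwise some prime filter $u\supseteq F$ would omit $a_u$. So there is a cover $E$ with $y\notin(\bigcup E)^*$. We have shown that
\[
\bigcap_{E}\Big(\bigcup E\Big)^*\subseteq\bigcup\{C_u:x\notin O_u\},
\]
where $E$ ranges over covers. By Lemma \ref{lem:cont}, the closure of the left side is $\bigcap_E(\bigvee E)^*$, which contains $x$.
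\end{proof}

\subsection{A binary modality}

Lemma \ref{lem:sound} relies on the fact that in a Kripke frame there is a largest set $S$ with $u\notin\Diamond S$. A binary operator need not have a largest such pair of sets, and in that case the metatheorems are false. The operator below is modelled on contact relations, and the last formula displayed in the proof is a form of their connectedness axiom \cite{BTV}.

\begin{theo}\label{thm:binary}
There is a normal logic, whose only modality is binary, that is presented by a lattice-based semantic tableau system and is not determined by any class of Kripke frames.
\end{theo}

\begin{proof}
Let $\xi$ say that $<$ is a strict linear order with a least element $0$ and a greatest element $\infty$, and that a unary predicate $I$ contains $0$, omits $\infty$, and contains an immediate successor of each of its members. Every model begins with $0,1,2,\dots$, all below $\infty$, and $\omega+1$ is a model. Let all sets be propositions, with the classical clauses for $\wedge,\vee,\neg$. Put $x\in Z\circ Z'$ iff one of the following holds:
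\begin{itemize}
\item $x\ne\infty$, and both $Z$ and $Z'$ have an element below $x$;
\item $x=\infty$, both sets are non-empty, and no point lies strictly above all of $Z$ and strictly below all of $Z'$.
\end{itemize}
The operation $\circ$ is monotone, and its value is empty if either argument is. It also preserves binary unions in each argument. This is clear at $x\neq\infty$. At $\infty$, if $m_1$ and $m_2$ separate $Z_1$ and $Z_2$, respectively, from $Z'$, then their maximum separates $Z_1\cup Z_2$ from $Z'$. For the second argument use the minimum. So the formulae true at all points, under all valuations, form a normal logic $L$. Lemma \ref{lem:unfold} gives a semantic system that presents $L$, and it is lattice-based.

Write $\Diamond A$ for $A\circ A$. The formula $S_n=\neg\Diamond^{n+1}\top$ is true exactly at $0,\dots,n$. Since $\circ$ is symmetric at every point other than $\infty$, the formula
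\[
H=\big((\neg S_1)\circ S_0\big)\wedge\neg\big(S_0\circ(\neg S_1)\big)
\]
is true exactly at $\infty$. Hence $\neg H\notin L$, and $L$ contains the following formulae for all $n$:
\begin{gather*}
H\to\neg S_n,\qquad H\to\Diamond S_0\wedge\Diamond H,\qquad H\to\neg\big(S_n\circ(\neg S_{n+1})\big),\\
H\wedge\Diamond p\wedge\Diamond\neg p\to p\circ(\neg p).
\end{gather*}
The third holds because the point $n+1$ separates the two sets. The fourth holds because no point lies outside both a set and its complement.

Now take a Kripke frame, with ternary relation $R$, that validates $L$, and suppose that $H$ is true at a point $w$. Make $p$ true exactly where some $S_n$ is true. By the first two formulae, $\Diamond p\wedge\Diamond\neg p$ is true at $w$. By the fourth, $R(w,y,z)$ holds for some $y$ at which $p$ is true and some $z$ at which $p$ is false. Then some $S_n$ is true at $y$, and $S_{n+1}$ is false at $z$. This contradicts the third formula. So $\neg H$ is valid in every Kripke frame for $L$, although $\neg H\notin L$.
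\end{proof}

For binary modalities, then, a free choice of truth conditions does enlarge the scope of tableau synthesis, and we do not know which logics it reaches. Two further questions remain open. The first is whether Theorem \ref{thm:main} holds when condition (c) is imposed on conjunction alone. The second is whether Theorem \ref{thm:int} holds when only a quotient of $D(\M)$ is a Heyting algebra, as may happen in the presence of non-normal worlds.

\end{document}
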